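\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\PW}{PW}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\Vad}{V^{\mathrm{ad}}}

\begin{document}

\title{The Exact Heisenberg Limit for Covariant Region Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
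\maketitle

\begin{abstract}
Entanglement between $N$ probes allows a parameter to be located to within a distance of order $1/N$. Walter and Renes proved a corresponding lower bound on the volume of confidence regions for an unknown element of a compact connected Lie group. In this work, we determine the exact asymptotics of the optimal maximal volume, for regions of any shape and on every homogeneous space $X$ of such a group. The probes carry a fixed finite-dimensional unitary representation, and group elements that act as scalars are assumed to act trivially on $X$. At success probability $p$ the optimum is asymptotic to $v(p)N^{-\dim X}$, where $v(p)$ is the value of a concentration problem for band-limited functions. For the uniform prior and in the worst case, this holds even if $p$ varies with $N$, provided that $\log\frac1{1-p}=o(N)$. For fixed $p$ it holds for every prior density. The limit is attained without ancillas and is not improved by adaptive protocols. We evaluate $v(p)^{1/\dim X}$ up to absolute constants, and find that the state-independent hypothesis-testing bound is not asymptotically tight at any fixed $p\in(0,1)$. The method also extends the shot-noise limit for separable probes to non-abelian groups.
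\end{abstract}

\begin{IEEEkeywords}
Confidence regions, Heisenberg limit, covariant estimation, homogeneous spaces, band-limited functions, joint numerical range.
\end{IEEEkeywords}

\section{Introduction and Summary of Results}

A phase shift, a direction in space and the orientation of a reference frame are all imprinted on a quantum probe by the action of a group. When such a parameter is measured, the result is naturally reported as a \emph{confidence region}, a set that contains the true value with a prescribed probability $p$. One would like to know how small this set can be made with $N$ probes, and how its size grows as $p$ approaches one.

Walter and Renes \cite{WR} studied this question for a parameter space $X=G/K$, where $G$ is a compact connected Lie group that acts on each probe by a unitary representation $U$ on $\cH=\CC^d$. They bounded the maximal volume $V_{\max}$ of the reported regions by the error of a binary hypothesis test. Minimizing the bound over all covariant probe states on $\cH^{\otimes N}$ gives, for the uniform prior,
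\begin{equation}\label{eq:WR}
 \frac{V_{\max}}{\abs X}\ge\frac p{D_N},\qquad
 D_N=\max_\tau\sum_\lambda\frac{d_\lambda\min\{m^\lambda_\tau,m_\lambda\}}{d_\tau}.
\end{equation}
Here $\lambda$ and $\tau$ label irreducible representations of $G$ and $K$, of dimensions $d_\lambda$ and $d_\tau$, while $m_\lambda$ is the multiplicity of $\lambda$ in $\cH^{\otimes N}$ and $m^\lambda_\tau$ that of $\tau$ in $\lambda$. For other priors the numerator is smaller \cite[Theorem~12]{WR}. When $X=G$, they deduced the ``Heisenberg limit'' $V_{\max}\ge CpN^{-\dim G}$ \cite[Theorem~14]{WR}. They left open whether this extends to all homogeneous spaces, to what extent the bounds are achievable for large $N$, and whether their shot-noise bound for separable probes holds for non-abelian groups.

\medskip

In this work, we answer these questions and replace the Heisenberg bound by an asymptotic equality. We assume that $k:=\dim X\ge1$ and that every $g$ for which $U_g$ is a scalar belongs to $K$. Without the second condition, distinct parameters would produce identical probe states in every scheme. Throughout, we write
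\[
 L=L(p):=\log\frac1{1-p}.
\]

The answer is expressed through a convex body. Write $U_{\exp\zeta}=e^{iH_\zeta}$ for $\zeta$ in the Lie algebra $\fg=\fp\oplus\fk$, where $\fk$ is the Lie algebra of $K$ and $\fp\cong\RR^k$ its orthogonal complement. The \emph{joint numerical range} of the generators and its \emph{sections} are
\begin{equation}\label{eq:P}
 P=\{\omega\in\fg:\ip{\omega,\cdot}=\tr\sigma H_{(\cdot)}\text{ for some state }\sigma\},\qquad
 P_\mu=\{\omega\in\fp:\omega+\mu\in P\},
\end{equation}
where $\mu\in\fk$ ranges over the values for which $\mu+\fp$ meets the interior of $P$. For a convex body $Q\subset\RR^k$, let $\PW(Q)$ be the space of square-integrable functions with Fourier spectrum in $Q$, and define
\begin{equation}\label{eq:v}
 v_Q(p)=\inf\Big\{\abs A:\int_A\abs\phi^2\ge p\norm\phi_2^2\text{ for some }0\ne\phi\in\PW(Q)\Big\},\qquad
 v(p)=\inf_\mu v_{P_\mu}(p).
\end{equation}
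Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:asymptotics}) is that the optimal value $V_N(p)$ of $V_{\max}$ satisfies
\begin{equation}\label{eq:intro main}
 V_N(p)=(1+o(1))\,\frac{v(p)}{N^k}.
\end{equation}
For the uniform prior, or for worst-case success probability, $p$ may depend on $N$ in any way such that $L=o(N)$. For fixed $p$, the same formula holds for every prior density, so fixed prior information gives no advantage at leading order. The lower bound applies to adaptive protocols with ancillas, while the upper bound uses only covariant states on $\cH^{\otimes N}$.

To compare with \eqref{eq:WR}, we show that $\abs X/D_N\sim uN^{-k}$, where $u=(2\pi)^k/\sup_\mu\abs{P_\mu}$. The factor by which \eqref{eq:intro main} exceeds \eqref{eq:WR} is therefore $v(p)/(pu)$. We determine its $k$-th root up to absolute constants, which depend on neither the group, the representation nor the dimension (Theorem~\ref{thm:v} in Section~\ref{sec:euclid}):
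\begin{equation}\label{eq:intro law}
 \frac1{17}\Big(1+\frac Lk\Big)\le\Big(\frac{v(p)}{pu}\Big)^{1/k}\le30\Big(1+\frac Lk\Big).
\end{equation}
Thus the linear size of an optimal region changes only by a bounded factor as the failure probability is lowered from $1/2$ to $e^{-k}$, and from there on it grows in proportion to $L$. We also show that $v(p)/(pu)\ge\exp(kp^{2/k}/e^2)$. At any fixed $p$, the bound \eqref{eq:WR} is consequently too small by a factor that is exponential in $k$. It becomes tight as $p\to0$, whereas $v(p)\sim\gamma L^k$ as $p\to1$, with a constant $\gamma$ that is explicit when the sections are ellipsoids. For example, for $X=\CC\mathbb P^{d-1}$ with the defining representation of $\SU(d)$ and $1\ll L\ll N$, we obtain (Section~\ref{sec:examples})
\begin{equation}\label{eq:intro CP}
 \frac{V_N(p)}{\abs X}\sim\Big(\frac{(d-1)L^2}{4N^2}\Big)^{d-1}.
\end{equation}
For separable probes and fixed $p$, our lower-bound argument gives the order $N^{-k/2}$, whether or not $G$ is abelian (Corollary~\ref{cor:shot}).

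The closest earlier results concern phase estimation. Imai and Hayashi \cite{IH} described its limiting distributions by band-limited functions and optimized confidence \emph{intervals} by means of prolate spheroidal functions; Meyer \emph{et al.} \cite{Meyer} treat finite $N$ and error exponents. The recent proof of the Donoho--Stark conjecture by Abreu and Speckbacher \cite{AS} shows that intervals are the best sets in \eqref{eq:v} when $k=1$. The case of a single phase should thus be regarded as essentially known. For several parameters, there are exact constants for quadratic costs in particular models \cite{CDPS,Hayashi,GD}, entropic lower bounds on an uncertainty volume \cite{Hall}, and query-optimal protocols for unitary tomography in diamond distance \cite{HKOT,HLY}. To our knowledge, the optimal volume on a general homogeneous space has not been determined before. On the Euclidean side, Jaming's extension \cite{Jaming} of Nazarov's uncertainty principle already implies that $v_Q(p)$ grows at least like $L^k$, with a constant that is not tracked in the dimension. The sources of the individual techniques are given where we use them.

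\paragraph*{Notation and Conventions}
Let $Z=\{g:U_g\text{ is a scalar}\}$. This normal subgroup lies in $K$ by assumption, so it acts trivially on $X$. There is a closed connected subgroup $G'$ with $G=G'Z$ and $G'\cap Z$ finite, and passing to $G'$ does not change the estimation problem. We therefore take $Z$ to be finite. Then $d\ge2$, no $H_\zeta$ with $\zeta\ne0$ is a scalar, and $P$ has non-empty interior. Its support function is $h(\zeta)=\lambda_{\max}(H_\zeta)$.

We put $n=\dim G$, let $x_0\in X$ be the coset $K$, and fix an invariant inner product on $\fg$. It induces the volume $\abs\cdot$ on $\fp$ and on $X$. Integrals over $G$ and $K$ use Haar probability measures. We write $\zeta=\xi+\kappa$ with $\xi\in\fp$, $\kappa\in\fk$, and set $\Phi(\zeta)=\exp(\xi)\exp(\kappa)$. Spectra refer to expansions in $e^{i\ip{\omega,\zeta}}$. Logarithms are natural, and $a\sim b$ means $a/b\to1$. Unnamed positive constants $c,C$ may depend on $G$, $K$, $U$ and on data fixed in the statement at hand, but never on $N$ or on the protocol.

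\section{Region Estimators and Covariant Estimation}
\label{sec:covariant}

As in \cite{WR}, a \emph{region estimator} is a POVM $M$ with outcomes in a measurable space $Y$, together with a measurable set $\cE\subseteq X\times Y$. On outcome $y$ it reports $\cE_y=\{x:(x,y)\in\cE\}$, and $V_{\max}=\sup_y\abs{\cE_y}$. A family of states on $\cH^{\otimes N}$ is \emph{covariant} if $\rho^{gx}=U_g^{\otimes N}\rho^x(U_g^\dagger)^{\otimes N}$. We let $V_N(p)$ be the infimum of $V_{\max}$ over all covariant families and estimators that cover the true parameter with probability at least $p$ for \emph{every} $x$.

For lower bounds we allow more. A \emph{protocol} with $N$ queries applies a region estimator to a state
\begin{equation}\label{eq:protocol}
 \psi_g=T_N(U_g\otimes I)\cdots T_1(U_g\otimes I)\psi,
\end{equation}
where the ancilla has any finite dimension, $\psi$ is a unit vector and the $T_j$ are unitaries. It succeeds if $gx_0\in\cE_y$. A prior is a density $p_X$ with respect to the uniform distribution on $X$, and $g$ is drawn with density $p_X(gx_0)$. Let $\Vad_N(p,p_X)$ be the infimum of $V_{\max}$ over protocols with \emph{average} success probability at least $p$. We omit $p_X$ when it is uniform. A query can be wasted on an unused register, so $\Vad_N$ is non-increasing in $N$. Purifying $\rho^{x_0}$ turns a covariant family into a protocol, so
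\begin{equation}\label{eq:trivial}
 \Vad_N(p,p_X)\le V_N(p).
\end{equation}
The optimum in the Bayesian covariant setting of \cite{WR} lies between these two numbers.

Let $\cP_N\subset L^2(G)$ be the space of homogeneous polynomials of degree $N$ in the entries of $U_g$. It is spanned by the matrix coefficients of the irreducible representations that occur in $\cH^{\otimes N}$. The following reduction adapts familiar arguments: the Fourier description of covariant measurements \cite{Hayashi}, the optimality of parallel schemes \cite{CDP}, and the use of multiplicity spaces as ancillas \cite{CDPS}.

\begin{prp}\label{prp:exact}
For all $N\ge1$ and $p\in(0,1)$,
\begin{equation}\label{eq:exact}
 \Vad_N(p)=\inf\Big\{\abs A:A\subseteq X,\ \int_{gx_0\in A}\abs{f(g)}^2dg\ge p\norm f_2^2\text{ for some }0\ne f\in\cP_N\Big\}.
\end{equation}
Moreover, let $\ell=\lceil d^2\log_2(N+1)\rceil$ and $N'=N-2d\ell$. If $N'\ge1$, then $V_N(p)\le\Vad_{N'}(p)$.
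\end{prp}
\begin{IEEEproof}
Given a protocol, write $M(dy)=M_y\,\nu(dy)$ with $\nu=\tr M$. The components $f_{y,j}(g)$ of $M_y^{1/2}\psi_g$ belong to $\cP_N$, and
\[
 \int\nu(dy)\sum_j\norm{f_{y,j}}_2^2=1,\qquad
 \int\nu(dy)\sum_j\int_{gx_0\in\cE_y}\abs{f_{y,j}}^2dg\ge p.
\]
Hence some pair $(f_{y,j},\cE_y)$ is feasible in \eqref{eq:exact}.

Conversely, let $(f,A)$ be feasible with $\norm f_2=1$. The functions $g'\mapsto F(g'^{-1})$, $F\in\cP_N$, form a subrepresentation of the left regular representation whose irreducible constituents all occur in $\cH^{\otimes N}$. It therefore embeds isometrically and equivariantly in $\cH^{\otimes N}\otimes\CC^r$ for any $r\ge\dim\cP_N$. Prepare $g'\mapsto f(g'^{-1})$, apply $U_g^{\otimes N}$, measure the position $g'\in G$, and report $g'A$. Then $g'^{-1}g$ has density $\abs f^2$, so this succeeds with probability at least $p$ for every $g$.

For the last claim, carry out this construction with $N'$ queries. By Schur--Weyl duality, $\cH^{\otimes2d}$ has a two-dimensional subspace on which $G$ acts by the scalar $(\det U_g)^2$. The remaining $2d\ell$ probes thus supply an ancilla of dimension $2^\ell\ge(N+1)^{d^2}\ge\dim\cP_{N'}$. Averaging the initial state over $K$ gives a covariant family. Its success probability is still at least $p$, since this was true for every $g$.
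\end{IEEEproof}

We next locate the bound \eqref{eq:WR} within this formula: it describes the behavior at small $p$. Put
\[
 \bar D_N=\max_\tau\sum_{\lambda:\,m_\lambda>0}\frac{d_\lambda m^\lambda_\tau}{d_\tau},\qquad
 u_N=\frac{\abs XN^k}{\bar D_N}.
\]
If $\lambda$ occurs in $\cH^{\otimes N'}$, then $\lambda\otimes(\det U)^{2\ell}$ occurs in $\cH^{\otimes N}$ at least $2^\ell\ge d_\lambda\ge m^\lambda_\tau$ times. Twisting $\tau$ by the same character, we see that
\begin{equation}\label{eq:D}
 \bar D_{N'}\le D_N\le\bar D_N.
\end{equation}

\begin{lem}\label{lem:slope}
We have $N^k\Vad_N(p)\ge pu_N$. For each $\delta>0$ there is $a_\delta>0$, independent of $N$, such that $N^k\Vad_N(p)\le(1+\delta)pu_N$ whenever $pu_N\le a_\delta$.
\end{lem}
\begin{IEEEproof}
Let $R\colon\cP_N\to L^2(K)$ be the restriction map. In terms of characters, $RR^*$ is convolution on $K$ with $\sum_\lambda d_\lambda\chi_\lambda=\sum_\tau(\sum_\lambda d_\lambda m^\lambda_\tau)\chi_\tau$, the sums being over $m_\lambda>0$. Convolutions with the $d_\tau\chi_\tau$ are mutually orthogonal projections, so $\norm R^2=\bar D_N$. For $\norm f_2=1$ put $F(gx_0)=\norm{Rf(g\,\cdot)}_2^2$. Then $F\le\bar D_N$, and the integral in \eqref{eq:exact} equals $\abs X^{-1}\int_AF$. This proves the first claim.

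Now choose $f$ with $F(x_0)=\bar D_N$. Since $\norm{f(g\,\cdot)-f}_2\le\norm{U_g^{\otimes N}-I}\le N\norm{U_g-I}$, we have
\[
 F(\exp(\xi)x_0)^{1/2}\ge\bar D_N^{1/2}(1-CN\abs\xi).
\]
If $pu_N$ is small, the ball around $x_0$ of volume $(1+\delta)pu_NN^{-k}$ has radius at most $C(pu_N)^{1/k}/N$, and $F\ge\bar D_N/(1+\delta)$ on it. This ball is feasible in \eqref{eq:exact}.
\end{IEEEproof}

\section{Concentration of Band-Limited Functions}
\label{sec:euclid}

We now study the problem \eqref{eq:v} for a convex body $Q\subset\RR^k$. Translating $Q$ leaves $v_Q$ unchanged, and an invertible linear map divides it by the absolute value of the determinant. The ratio $v_Q(p)/p$ is non-decreasing, because one can shrink $A$ to the part on which $\abs\phi$ is largest. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
 u_Q\norm\phi_\infty^2\le\norm\phi_2^2\quad\text{for }\phi\in\PW(Q),\qquad u_Q:=\frac{(2\pi)^k}{\abs Q},
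\end{equation}
with equality for $\phi_Q(\xi)=\abs Q^{-1}\int_Qe^{i\ip{\omega,\xi}}d\omega$. This gives the Donoho--Stark bound $v_Q(p)\ge pu_Q$ \cite{DS}. Taking $\phi_Q$ and small balls around the origin shows that $\inf_pv_Q(p)/p=u_Q$.

The opposite regime $p\to1$ is governed by the level sets
\[
 E_s(\phi)=\{\xi:\abs{\phi(\xi)}^2>e^{-s}\norm\phi_\infty^2\},\qquad
 \gamma_Q:=\inf_{s>0,\ 0\ne\phi\in\PW(Q)}\frac{\abs{E_s(\phi)}}{s^k}.
\]
The following lemma, in which $^\circ$ denotes the polar body, is proved in Appendix~\ref{app:level}.

\begin{lem}\label{lem:level}
For every convex body $Q\subset\RR^k$,
\[
 \frac{u_Q}{8^kk!}\le\abs{(Q-Q)^\circ}\le\gamma_Q\le\frac{u_Q}{k!}.
\]
If $Q$ is an ellipsoid, then $\gamma_Q=\abs{(Q-Q)^\circ}$.
\end{lem}

\begin{thm}\label{thm:v}
Let $v$, $u$ and $\gamma$ be the infima of $v_Q$, $u_Q$ and $\gamma_Q$ over a non-empty family of convex bodies in $\RR^k$ of bounded volume, such as the sections $P_\mu$. Then $v$ is continuous on $(0,1)$, and:
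\begin{enumerate}
\item The bounds \eqref{eq:intro law} hold for all $p\in(0,1)$.
\item $v(p)\ge pu\exp(kp^{2/k}/e^2)$ for all $p\in(0,1)$.
\item $v(p)\sim pu$ as $p\to0$, and $v(p)\sim\gamma L^k$ as $p\to1$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We first derive a lower and an upper estimate. Let $(\phi,A)$ be feasible for $v_Q(p)$ with $\norm\phi_\infty=1$, and write $\abs A=\gamma_Qr^k$. Then $\int_A\abs\phi^2\le\gamma_Qr^k$, while
\[
 \int_{A^c}\abs\phi^2=\int_0^\infty\abs{E_s(\phi)\setminus A}\,e^{-s}ds
 \ge\gamma_Q\int_r^\infty(s^k-r^k)e^{-s}ds\ge\gamma_Qr^{k-1}e^{-r}.
\]
Hence $e^L=1+p/(1-p)\le(1+r)e^r$, and it follows that
\begin{equation}\label{eq:lower}
 v_Q(p)\ge\gamma_Q\max\{L/2,\ L-\log(1+L)\}^k.
\end{equation}
For the upper estimate, take any $\phi\in\PW(Q)$ with $\norm\phi_\infty=1$ and an integer $m\ge1$. By convexity, $\phi(\xi/m)^m$ again lies in $\PW(Q)$. Its squared norm is at least $u_Q$ by \eqref{eq:CS}, and the part outside $mE_s(\phi)$ is at most $m^ke^{-s(m-1)}\norm\phi_2^2$. Therefore
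\begin{equation}\label{eq:power}
 v_Q(p)\le m^k\abs{E_s(\phi)}\qquad\text{if}\quad m^ke^{-s(m-1)}\norm\phi_2^2\le e^{-L}u_Q.
\end{equation}

1) By \eqref{eq:lower}, Lemma~\ref{lem:level} and $k!\le k^k$, we have $v_Q(p)\ge u_Q(L/16k)^k$. Together with $v_Q(p)\ge pu_Q$ and $\max\{1,x/16\}\ge(1+x)/17$, this is the lower bound. Next apply \eqref{eq:power} with $\phi=\phi_Q$, $s=2k$ and $m=1+\lceil L/k\rceil$. The condition holds since $m\le e^{m-1}$, and $\abs{E_s(\phi_Q)}\le e^{2k}u_Q$ by Markov's inequality. Thus $v_Q(p)\le u_Q(e^2m)^k$. For $p\ge1/2$ this is at most $pu_Q[4e^2(1+L/k)]^k$. For $p<1/2$ we use $v_Q(p)\le2pv_Q(1/2)\le2pu_Q(2e^2)^k$. As $4e^2<30$, the upper bound follows.

2) Following \cite{BCO}, we use the sharp Hausdorff--Young inequality \cite{Beckner}. For the Fourier kernel $e^{2\pi i\ip{\omega,\xi}}$ and $0<t\le1/2$, it states that $\norm{\hat a}_{1/t}^2\le[t^t(1-t)^{t-1}]^k\norm a_{1/(1-t)}^2$, and the bracket is at most $(et)^t$. Let $(\phi,A)$ be feasible, so that $\phi=\hat a$ with $a$ supported on a set of volume $1/u_Q$. Put $x=\abs A/u_Q\ge p$. Applying H\"older's inequality on both sides gives $p\le x^{1-2t}(et)^{kt}$. For $t=p^{2/k}/e^2$, the right-hand side is $x(p/x)^{2t}e^{-kt}\le xe^{-kt}$.

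3) By monotonicity, $\lim_{p\to0}v(p)/p=\inf_Q\inf_pv_Q(p)/p=u$. As $p\to1$, \eqref{eq:lower} gives $\liminf v(p)/L^k\ge\gamma$. For fixed $Q,\phi,s$ and $\delta>0$, the condition in \eqref{eq:power} holds with $m=\lceil(1+\delta)L/s\rceil$ once $L$ is large. Hence $\limsup v(p)/L^k\le(1+\delta)^k\abs{E_s(\phi)}/s^k$, and we take the infimum.

It remains to prove continuity. Let $p$ range over a compact interval $J\subset(0,1)$, and fix $s$ with $\gamma s^k\ge4\sup_Jv$. If $(\phi,A)$ is feasible with $\norm\phi_2=1$ and $\abs A\le2v(p)$, then $\norm\phi_\infty^2\ge p/\abs A$ and $\abs{E_s(\phi)\setminus A}\ge\abs A$. Adding to $A$ a part of $E_s(\phi)\setminus A$ of volume $\delta\abs A$ shows that $v(p+\delta pe^{-s})\le(1+\delta)v(p)$ for small $\delta$. Since $v$ is non-decreasing, it is continuous.
\end{IEEEproof}

From now on, $v$, $u$ and $\gamma$ refer to the family of sections $P_\mu$.

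\section{Asymptotics}
\label{sec:asymptotics}

To connect \eqref{eq:exact} with \eqref{eq:v}, we view a protocol through a Gaussian window. For $g\in G$, define the vector-valued function
\[
 \Psi_g(\zeta)=w_N(\zeta)\,\psi_{g\Phi(\zeta/N)},\qquad w_N(\zeta)=(\pi N)^{-n/4}e^{-\ip{\zeta,\zeta}/2N},
\]
which has norm one in $L^2(\fg)$. Let $\hat\Psi_g$ be its unitary Fourier transform. A nearly band-limited window was used for a single phase in \cite{GDWB}, and the joint numerical range is known to contain the spectrum of $\zeta\mapsto e^{iH_\zeta}$ \cite{SW}. We need the coordinates $\Phi$ instead of the exponential ones, because in them the parameter does not depend on $\kappa$. The next lemma shows that this costs only an exponentially small error.

\begin{lem}\label{lem:spectrum}
There is a constant $C_1$ such that, for every protocol, $g\in G$, unit vector $b\in\fg$ and $0<a\le C_1$,
\begin{equation}\label{eq:tail}
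 \int_{\ip{\omega,b}\ge h(b)+a}\norm{\hat\Psi_g(\omega)}^2d\omega\le2^{n/2}e^{-Na^2/C_1}.
\end{equation}
If $\psi_g=U_g^{\otimes N}\psi$ for a product vector $\psi\in\cH^{\otimes N}$, then $h(b)$ can be replaced by $\ip{\omega_\psi,b}$, for some $\omega_\psi\in\fg$ that depends only on $\psi$.
\end{lem}
\begin{IEEEproof}
The function $W(\zeta)=U_{\Phi(\zeta)}=e^{iH_\xi}e^{iH_\kappa}$ extends to an entire function. We claim that for $\zeta,\eta\in\fg$ with $\abs\eta\le1$ and every unit vector $\varphi\in\cH$,
\begin{equation}\label{eq:growth}
 \norm{W(\zeta-i\eta)\varphi}\le\exp\big(\ip{\varphi,H_\eta\varphi}+C\abs\eta(\abs\zeta+\abs\eta)\big).
\end{equation}
For $\abs\zeta\ge1$, this follows from $\norm{e^{iA+B}}\le e^{\norm B}$ for Hermitian $A,B$. For $\abs\zeta\le1$, note that $W(\zeta)^{-1}W(\zeta-i\eta)$ is smooth and equals $I$ when $\eta=0$. By Taylor's theorem it equals $I+H_\eta+O(\abs\eta(\abs\zeta+\abs\eta))$. Since $W(\zeta)$ is unitary and $\norm{(I+H_\eta)\varphi}\le1+\ip{\varphi,H_\eta\varphi}+C\abs\eta^2$, the claim follows.

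Maximizing \eqref{eq:growth} over $\varphi$ bounds the operator norm of each query in \eqref{eq:protocol}. Thus $\Psi_g$ is entire, and
\[
 \norm{\Psi_g(\zeta-iN\eta)}^2\le(\pi N)^{-n/2}\exp\Big(-\frac{\abs\zeta^2}N+2Nh(\eta)+2C\abs\eta\abs\zeta+(1+2C)N\abs\eta^2\Big).
\]
We insert $2C\abs\eta\abs\zeta\le\abs\zeta^2/2N+2C^2N\abs\eta^2$ and integrate. The Gaussian decay allows us to shift the contour, so by Plancherel's theorem
\[
 \int e^{2N\ip{\omega,\eta}}\norm{\hat\Psi_g(\omega)}^2d\omega\le2^{n/2}e^{2Nh(\eta)+C_1N\abs\eta^2},\qquad C_1=1+2C+2C^2.
\]
The choice $\eta=ab/C_1$ gives \eqref{eq:tail}. For $\psi=\varphi_1\otimes\dots\otimes\varphi_N$, apply \eqref{eq:growth} to each factor. This replaces $h(\eta)$ by the linear function $N^{-1}\sum_j\ip{\varphi_j,H_\eta\varphi_j}$.
\end{IEEEproof}

The prior enters only through the quantity
\[
 \alpha_N=\int w_N(\zeta)^2\int_G\big|p_X(g\Phi(\zeta/N)x_0)-p_X(gx_0)\big|\,dg\,d\zeta.
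\]
It vanishes for the uniform prior. For any fixed density it tends to zero, because $\zeta/N$ is typically of order $N^{-1/2}$ and translation is continuous in $L^1(G)$. For a convex body $S\subset\fg$, we define the sections $S_\mu$ as in \eqref{eq:P}.

\begin{lem}\label{lem:local}
For each $\delta>0$ there are $c>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and all convex bodies $S\subset\fg$. Suppose that a protocol has average success probability at least $p$, and that $\int_{S^c}\norm{\hat\Psi_g}^2\le\varepsilon^2$ for all $g$. If $0<q\le p-\alpha_N-e^{-cN}-2\varepsilon$, then
\[
 (1+\delta)N^kV_{\max}\ge\inf_\mu v_{S_\mu}(q).
\]
\end{lem}
\begin{IEEEproof}
Let $s(g)\in[0,1]$ be the success probability at $g$. Substitute $g\Phi(\zeta/N)$ for $g$ in $\int p_X(gx_0)s(g)\,dg\ge p$ and average over $\zeta$ with weight $w_N^2$. By the definition of $\alpha_N$, there is a $g$ with
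\[
 \int w_N(\zeta)^2s(g\Phi(\zeta/N))\,d\zeta\ge p-\alpha_N.
\]
Choose $r>0$ such that $\xi\mapsto\exp(\xi)x_0$ is injective on $\abs\xi\le r$, with Jacobian at least $1/(1+\delta)$. The sets
\[
 A_y=\{\xi\in\fp:\abs\xi\le rN,\ g\exp(\xi/N)x_0\in\cE_y\}
\]
then have volume at most $(1+\delta)N^kV_{\max}$. The weight $w_N^2$ gives mass at most $e^{-cN}$ to $\abs\xi>rN$ for large $N$. Since $\Phi(\zeta/N)x_0=\exp(\xi/N)x_0$, the quadratic form
\[
 B(\Psi)=\int\nu(dy)\int_{A_y\times\fk}\norm{M_y^{1/2}\Psi(\zeta)}^2d\zeta
\]
satisfies $B(\Psi_g)\ge p-\alpha_N-e^{-cN}$. Let $\Psi'$ be the orthogonal projection of $\Psi_g$ onto the functions with spectrum in $S$. As $0\le B(\Psi)\le\norm\Psi_2^2$ for all $\Psi$, we have $B(\Psi')\ge B(\Psi_g)-2\varepsilon\ge q\ge q\norm{\Psi'}_2^2$. By averaging, there are an outcome $y$ and a non-zero component $\varphi\in\PW(S)$ of $M_y^{1/2}\Psi'$ with
\[
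 \int_{A_y\times\fk}\abs\varphi^2\ge q\norm\varphi_2^2.
\]
If $\fk=0$, we are done. Otherwise, the Fourier transform in $\kappa$ alone yields functions $\varphi_\mu$ on $\fp$ with $\int d\mu\int_{A_y}\abs{\varphi_\mu}^2\ge q\int d\mu\,\norm{\varphi_\mu}_2^2$. The projection of $S$ onto $\fk$ has a boundary of measure zero. Hence, for almost every $\mu$ with $\varphi_\mu\ne0$, the space $\mu+\fp$ meets $\interior S$ and $\varphi_\mu\in\PW(S_\mu)$. By averaging once more, some pair $(\varphi_\mu,A_y)$ is feasible for $v_{S_\mu}(q)$.
\end{IEEEproof}

\begin{prp}\label{prp:converse}
For each $\delta>0$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$, all priors and all $p$ with $\alpha_N+e^{-cN}<p<1$,
\[
 N^k\Vad_N(p,p_X)\ge(1+\delta)^{-k-1}\,v(p-\alpha_N-e^{-cN}).
\]
\end{prp}
\begin{IEEEproof}
Let $S$ be the dilate of $P$ by $1+\delta$ about an interior point. Its sections are translates of the bodies $(1+\delta)P_\mu$, so $\inf_\mu v_{S_\mu}=(1+\delta)^{-k}v$. Approximating $P$ from the outside by a polytope, we find $a\in(0,C_1]$ and finitely many unit vectors $b_j$ such that every $\omega\notin S$ satisfies $\ip{\omega,b_j}\ge h(b_j)+a$ for some $j$. By Lemma~\ref{lem:spectrum}, we may apply Lemma~\ref{lem:local} with an exponentially small $\varepsilon$, which we absorb by decreasing $c$.
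\end{IEEEproof}

For achievability we transplant band-limited functions to the group. The construction is given in Appendix~\ref{app:transplant}.

\begin{lem}\label{lem:transplant}
Let $0\ne\phi\in\PW(P_\mu)$, let $A\subset\fp$ be a bounded Borel set, and let $\delta>0$. Put $A_N=\exp(A/N)x_0$, so that $N^k\abs{A_N}\to\abs A$. For all large $N$ there is $f_N\in\cP_N$ with $\norm{f_N}_\infty=1$, $\norm{f_N}_2^2\le CN^{-n}$ and
\begin{align}
 \frac1{\norm{f_N}_2^2}\int_{gx_0\in A_N}\abs{f_N}^2dg&\ge\frac1{\norm\phi_2^2}\int_A\abs\phi^2-\delta,\label{eq:T1}\\
 \sup_{gx_0\notin A_N}\abs{f_N(g)}&\le\frac1{\norm\phi_\infty}\sup_{\xi\notin A}\abs{\phi(\xi)}+\delta.\label{eq:T2}
\end{align}
\end{lem}

\begin{thm}[Exact Heisenberg limit]\label{thm:main}
Let $G$ be a compact connected Lie group, $X=G/K$ a homogeneous space of dimension $k\ge1$, and $U$ a finite-dimensional unitary representation with $Z\subseteq K$. As $N\to\infty$:
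\begin{enumerate}
\item For every sequence $p_N\in(0,1)$ with $L(p_N)=o(N)$,
\[
 V_N(p_N)\sim\Vad_N(p_N)\sim v(p_N)N^{-k}.
\]
\item For every fixed $p\in(0,1)$ and prior density $p_X$, $N^k\Vad_N(p,p_X)\to v(p)$.
\item The constant in \eqref{eq:WR} satisfies $\abs X/D_N\sim uN^{-k}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We first show that $N^k\Vad_N(p)/v(p)\to1$ along any sequence of pairs $(N,p)$ with $N\to\infty$ and $L=o(N)$. It suffices to treat sequences for which $p$ converges to some $p_*\in[0,1]$.

\emph{Case $0<p_*<1$.} The lower bound follows from Proposition~\ref{prp:converse} and the continuity of $v$. For the upper bound, take $p'>p_*$ and any pair $(\phi,A)$ that is feasible for some $v_{P_\mu}(p')$. After intersecting $A$ with a large ball, it still carries more than the fraction $p_*$ of $\norm\phi_2^2$. By \eqref{eq:T1} and \eqref{eq:exact}, $\limsup N^k\Vad_N(p)\le\abs A$. Take the infimum over such pairs and let $p'\to p_*$.

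\emph{Case $p_*=0$.} The previous case and Lemma~\ref{lem:slope} give $\limsup u_N\le v(q)/q$ for every fixed $q$, hence $\limsup u_N\le u$. In particular, $qu_N\le a_\delta$ for all $N$ if $q$ is small, and then $(1+\delta)\liminf u_N\ge v(q)/q\ge u$. Thus $u_N\to u$. Lemma~\ref{lem:slope} and Theorem~\ref{thm:v} now give $N^k\Vad_N(p)\sim pu\sim v(p)$.

\emph{Case $p_*=1$.} Here $v(p)\sim\gamma L^k$. Since $L=o(N)$, we have $L(p-e^{-cN})\sim L$, and the lower bound follows from Proposition~\ref{prp:converse}. For the upper bound, fix $\delta\in(0,1/2)$, $s>0$ and $0\ne\phi\in\PW(P_\mu)$. The set $A=E_s(\phi)$ is bounded, since $\phi$ vanishes at infinity. By Lemma~\ref{lem:transplant}, for all large $j$ there is $f_j\in\cP_j$ with $\norm{f_j}_\infty=1$, $\norm{f_j}_2^2\le Cj^{-n}$, and $\abs{f_j(g)}^2\le e^{-(1-\delta)s}$ whenever $gx_0\notin A_j$. Take
\[
 m=\Big\lceil\frac L{(1-2\delta)s}\Big\rceil,\qquad j=\lfloor N/m\rfloor\to\infty,\qquad f=f_j^m\in\cP_{mj}.
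\]
By Schur orthogonality, $1=\norm f_\infty^2\le\norm f_2^2\dim\cP_{mj}$. Moreover, $\dim\cP_{mj}=\sum_\lambda d_\lambda^2=O((mj)^n)$ by \cite[Lemma~13]{WR}. Hence
\[
 \frac1{\norm f_2^2}\int_{gx_0\notin A_j}\abs f^2dg\le Cm^ne^{-(1-\delta)s(m-1)}\le e^{-L}
\]
for large $L$. By \eqref{eq:exact},
\[
 \Vad_N(p)\le\Vad_{mj}(p)\le\abs{A_j}\sim(1-2\delta)^{-k}\,\frac{\abs{E_s(\phi)}}{s^k}\Big(\frac LN\Big)^k.
\]
The infimum of the prefactor over $\delta,s,\mu$ and $\phi$ is $\gamma$, as required.

Claim 1) now follows from $\Vad_N\le V_N\le\Vad_{N'}$ and $N'\sim N$. In claim 2), the upper bound comes from \eqref{eq:trivial}, and the lower bound from Proposition~\ref{prp:converse}, $\alpha_N\to0$ and continuity. Claim 3) follows from $u_N\to u$ and \eqref{eq:D}.
\end{IEEEproof}

The condition $L=o(N)$ cannot be relaxed to $L=O(N)$, because $V_N(p)\le\abs X$, whereas $\gamma(L/N)^k$ exceeds $\abs X$ once $L/N$ is a large constant.

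\medskip\subsubsection*{Separable States}
For product states, the spectrum in Lemma~\ref{lem:spectrum} shrinks to a set of diameter $O(N^{-1/2})$. This extends the abelian shot-noise limit \cite[Corollary~16]{WR}.

\begin{cor}[Shot-noise limit]\label{cor:shot}
In the setting of Theorem~\ref{thm:main}, fix $p\in(0,1)$ and a prior density. For any sequence of covariant families of fully separable states on $\cH^{\otimes N}$ and estimators with average success probability at least $p$,
\[
 \liminf_{N\to\infty}N^{k/2}V_{\max}\ge c\,p\,(1+L)^k\Big(\log\frac1{p(1-p)}\Big)^{-k/2},
\]
where $c>0$ depends on neither $p$ nor the prior.
\end{cor}
\begin{IEEEproof}
Write $\rho^{x_0}$ as a mixture of pure product states. For one of them, the protocol $\psi_g=U_g^{\otimes N}\psi$ has average success probability at least $p$. Let $S=\omega_\psi+[-a,a]^n$ in orthonormal coordinates adapted to $\fp\oplus\fk$, with $a^2=\frac CN\log\frac1{p(1-p)}$. If $C$ is a large enough constant, independent of $p$, then Lemma~\ref{lem:spectrum} allows us to take $\varepsilon=p(1-p)/8$ in Lemma~\ref{lem:local} for all large $N$. With $\delta=1$ and $q=p-p(1-p)/2$, we obtain for large $N$
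\[
 2N^kV_{\max}\ge v_{[-a,a]^k}(q)\ge q\Big(\frac{\pi(1+L(q)/k)}{17a}\Big)^k,
\]
where the second step is Theorem~\ref{thm:v}. Finally, $q\ge p/2$ and $1+L(q)\ge(1+L)/2$.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

\subsection{Phase Estimation}

Let $X=G=U(1)$ and $U_\theta=e^{i\theta H}$, where the eigenvalues of $H$ are integers whose differences have greatest common divisor one. Then $P$ is an interval of length $w=\lambda_{\max}(H)-\lambda_{\min}(H)$, so $u=2\pi/w$ and $\gamma=2/w$. By \cite[Theorem~1.1]{AS}, intervals maximize the concentration of functions in $\PW(P)$ among sets of given measure. Thus
\[
 v(p)=4\lambda_0^{-1}(p)/w,
\]
where $\lambda_0(c)$ is the largest eigenvalue of the kernel $\sin(c(s-t))/\pi(s-t)$ on $[-1,1]$. We recover the prolate spheroidal solution of \cite{IH}, for arbitrary regions and prior densities.

\subsection{Unitary Estimation}

Let $G=\SU(d)$ act on $\CC^d$ and let $K$ be its center, so that $X$ is the set of unitary channels and $k=d^2-1$. Here $\bar D_N=\dim\cP_N=\binom{N+k}k$, and therefore $u=k!\,\abs X$. By Theorems~\ref{thm:v} and~\ref{thm:main},
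\[
 \lim_{N\to\infty}N\Big(\frac{V_N(p)}{p\abs X}\Big)^{1/k}=\Theta\Big(d^2+\log\frac1{1-p}\Big),
\]
with absolute constants. The costs of dimension and of confidence thus add. For comparison, diamond-norm balls of radius $O(d(d+L)/N)$ are achieved in \cite{QFT}. That guarantee holds at finite $N$ and prescribes the shape of the region, so neither statement implies the other.

For $d=2$, the parameter is a rotation. With $H_\zeta=\zeta\cdot\vec\sigma/2$, the body $P$ is a ball of radius $1/2$, so $\gamma=4\pi/3$, while $\abs X=8\pi^2$. Hence $V_N(p)/\abs X\sim L^3/(6\pi N^3)$ for $1\ll L\ll N$. In this regime \eqref{eq:WR} gives only $(6+o(1))/N^3$.

\subsection{Directions and Pure States}

Let $X=\CC\mathbb P^{d-1}$, with the same representation and $K=S(U(1)\times U(d-1))$. For $d=2$, the task is to communicate a direction with $N$ spins. Write
\[
 H_\xi=\begin{pmatrix}0&\xi^\dagger\\\xi&0\end{pmatrix},\quad\xi\in\CC^{d-1}\cong\fp,\qquad
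 \sigma=\begin{pmatrix}a&b^\dagger\\b&B\end{pmatrix}.
\]
With the Euclidean norm on $\xi$, the volume $\abs X=\pi^{d-1}/(d-1)!$ equals that of the unit ball in $\fp$. Fixing $\mu$ fixes $a>0$ and $B>0$, and $\tr\sigma H_\xi=2\operatorname{Re}b^\dagger\xi$. By the Schur complement criterion, $P_\mu$ is the ellipsoid $\{\omega:\omega^\dagger B^{-1}\omega\le4a\}$, of volume $\abs X(4a)^{d-1}\det B$. Subject to $a+\tr B=1$, this is largest for $a=1/2$ and $B=I/(2d-2)$, when $P_\mu$ is the ball of radius $(d-1)^{-1/2}$. All sections are linear images of one another, so this ball is optimal for every $p$. By Lemma~\ref{lem:level},
\[
 \frac u{\abs X}=\big(4(d-1)\big)^{d-1}\big((d-1)!\big)^2,\qquad
 \frac\gamma{\abs X}=\Big(\frac{d-1}4\Big)^{d-1},
\]
which proves \eqref{eq:intro CP}.

\section{Conclusion}

We have shown that the optimal volume of confidence regions in covariant estimation is asymptotically determined by the sections of the joint numerical range of the generators. The state-independent hypothesis-testing bound gives the slope of the limiting function $v$ at $p=0$, and \eqref{eq:intro law} describes $v$ at all other confidence levels.

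We do not have a closed form for $v(p)$ when $k\ge2$, nor for $\gamma$ when the sections are general convex bodies. Also, the speed of convergence in Theorem~\ref{thm:main} depends on the representation and has not been quantified, so the absolute constants in \eqref{eq:intro law} concern the limit only. It would be interesting to know how large $N$ must be, in terms of $d$, for this law to take effect.

\appendices

\section{Level Sets of Band-Limited Functions}
\label{app:level}

We use three known inequalities. The sharp Remez inequality of Tikhonov and Yuditskii \cite[Theorem~1.2]{TY} states that a polynomial of degree at most $m$, which is bounded by one on the unit circle outside a set of length $\beta<2\pi$, is bounded by $\cosh(m\operatorname{arcosh}\sec(\beta/4))$ on the whole circle. Kuperberg's form of the Bourgain--Milman inequality \cite[Corollary~1.6]{Kuperberg} gives $\abs S\abs{S^\circ}\ge\pi^k/k!$ for origin-symmetric convex bodies $S\subset\RR^k$. The Rogers--Shephard inequality \cite{RS} gives $\abs{Q-Q}\le\binom{2k}k\abs Q\le4^k\abs Q$. The reduction to lines through a maximum point is the method of Brudnyi and Ganzburg \cite{BG}.

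\begin{IEEEproof}[Proof of Lemma~\ref{lem:level}]
The first inequality follows from the two volume inequalities with $S=Q-Q$. The last follows from $u_Q=\norm{\phi_Q}_2^2=\int_0^\infty\abs{E_s(\phi_Q)}e^{-s}ds\ge\gamma_Qk!$.

For the middle inequality, note that Schwartz functions are dense in $\PW(Q)$, and so approximate uniformly by \eqref{eq:CS}. If $\phi_j\to\phi$ uniformly and $s'<s$, then $E_{s'}(\phi_j)\subseteq E_s(\phi)$ for large $j$. We may thus assume that $\phi$ is a Schwartz function and, after translating and rescaling, that $\abs{\phi(0)}=\norm\phi_\infty=1$.

Fix a unit vector $b$. The function $t\mapsto\phi(tb)$ has spectrum in an interval of length $w(b)$, where $w$ is the support function of $Q-Q$. Let $l$ be the measure of $\{t\in\RR:tb\in E_s(\phi)\}$. By Poisson summation, $\sum_{j\in\mathbb Z}\phi((t+jT)b)$ is a unimodular factor times a polynomial in $e^{2\pi it/T}$ of degree at most $w(b)T/2\pi$. On $[-T/2,T/2]$ it differs from $\phi(tb)$ by $o(1)$, uniformly as $T\to\infty$. It is therefore bounded by $e^{-s/2}+o(1)$ outside a set of angular measure $2\pi l/T$. We apply the Remez inequality and let $T\to\infty$. Since $\operatorname{arcosh}\sec x\sim x$ as $x\to0^+$, the result is
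\[
 e^{s/2}\le\cosh(w(b)l/4).
\]
Thus $l\ge2s/w(b)$. Among subsets of $\RR$ of given measure, a centered interval minimizes the integral of $\abs t^{k-1}$. In polar coordinates we obtain
\[
 \abs{E_s(\phi)}\ge\frac1k\int_{\abs b=1}\Big(\frac s{w(b)}\Big)^kdb=s^k\abs{(Q-Q)^\circ}.
\]

For the case of equality, affine covariance lets us take $Q$ to be the unit ball. The entire function $\cos\sqrt{z\cdot z-T^2}$ is bounded by $e^{T+\abs{\operatorname{Im}z}}$, so its spectrum lies in $Q$ by the Paley--Wiener--Schwartz theorem. Hence $\phi(\xi)=\phi_Q(\delta\xi)\cos\sqrt{\abs\xi^2-T^2}$ belongs to $\PW((1+\delta)Q)$. We have $\phi(0)=\cosh T$ and $\abs{\phi(\xi)}\le1$ for $\abs\xi\ge T$, so $E_s(\phi)\subseteq TQ$ for $s=2\log\cosh T$. Letting $T\to\infty$ and then $\delta\to0$ gives $\gamma_Q\le2^{-k}\abs Q=\abs{(Q-Q)^\circ}$.
\end{IEEEproof}

\section{Construction of the Probe States}
\label{app:transplant}

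Plane waves with frequency in $P$ are limits of powers of the functions $\tr\sigma U_g$. We superpose these, and control the result away from $Z$ by a kernel of Jackson type.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:transplant}]
By \eqref{eq:CS}, the right-hand sides of \eqref{eq:T1} and \eqref{eq:T2} are continuous in $\phi$ with respect to the $L^2$ norm. We may therefore assume that $\hat\phi$ is smooth, with compact support in the interior of $P_\mu$. As $\mu+\fp$ meets $\interior P$, convexity gives $\mu+\interior P_\mu\subseteq\interior P$. Choose a function $\phi'$ on $\fk$ with $\norm{\phi'}_\infty=1$ whose Fourier transform is a sufficiently narrow smooth bump at $\mu$ (take $\phi'=1$ if $\fk=0$). Then
\[
 \varphi(\zeta):=\phi(\xi)\phi'(\kappa)=\int a(\omega)e^{i\ip{\omega,\zeta}}d\omega
\]
with $a$ smooth and compactly supported in $\interior P$. For $\omega\in P$, let $\sigma(\omega)$ be a Borel choice of a state that represents $\omega$ in \eqref{eq:P}, for instance the one of least Hilbert--Schmidt norm.

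Define $\theta(g)\in[0,\pi/2]$ by $\cos\theta(g)=\abs{\tr U_g}/d$. This function is $Z$-invariant and vanishes exactly on $Z$. Near the identity, $\theta(\Phi(\zeta))=\Delta(\zeta)+o(\abs\zeta)$, where $\Delta(\zeta)^2=\tr H_\zeta^2/d-(\tr H_\zeta/d)^2$ is positive definite. Thus $\sin\theta(g)\ge c\dist(g,Z)$. Both $\det U_g$ and $\det U_g\cos^2\theta(g)=d^{-2}\tr U_g\,\tr(\operatorname{adj}U_g)$ lie in $\cP_d$. Since $\sin((2m+1)\theta)/\sin\theta$ is a polynomial of degree $m$ in $\cos^2\theta$, we have
\[
 J_m(g):=(\det U_g)^{mn}\Big(\frac{\sin((2m+1)\theta(g))}{(2m+1)\sin\theta(g)}\Big)^n\in\cP_{dmn}.
\]
Fix a small $t>0$, and put $m=\lfloor tN\rfloor$ and $N_1=N-dmn$. If $t$ is small enough, then $N\omega/N_1\in P$ for all $\omega$ in the support of $a$, and we can define
\[
 F_N(g)=J_m(g)\int a(\omega)\big(\tr\sigma(N\omega/N_1)U_g\big)^{N_1}d\omega\in\cP_N.
\]
The modulus $\abs{F_N}$ is $Z$-invariant. Since $\abs{\tr\sigma U_g}\le1$ and $\abs{J_m}\le\min\{1,(m\sin\theta)^{-n}\}$,
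\begin{equation}\label{eq:decay}
 \abs{F_N(g)}\le C_t\big(1+N\dist(g,Z)\big)^{-n}.
\end{equation}
For bounded $\zeta$, we have $\tr\sigma(N\omega/N_1)U_{\Phi(\zeta/N)}=1+i\ip{\omega,\zeta}/N_1+O(N^{-2})$, uniformly in $\omega$. Therefore, locally uniformly in $\zeta$,
\begin{equation}\label{eq:limit}
 \abs{F_N(\Phi(\zeta/N))}\to\varphi_t(\zeta):=\abs{\varphi(\zeta)}\,\Big|\frac{\sin(2t\Delta(\zeta))}{2t\Delta(\zeta)}\Big|^n.
\end{equation}

Near each $z\in Z$ we use the chart $g=z\Phi(\zeta/N)$, in which $gx_0=\exp(\xi/N)x_0$. By \eqref{eq:decay}, the complement of a fixed neighborhood of $Z$ contributes $O(N^{-2n})$ to $\norm{F_N}_2^2$, and dominated convergence applies in each chart. For a constant $c_0>0$ determined by the Haar measure and $Z$, we get
\[
 N^n\norm{F_N}_2^2\to c_0\int_\fg\varphi_t^2,\qquad
 \liminf_{N\to\infty}N^n\int_{gx_0\in A_N}\abs{F_N}^2dg\ge c_0\int_{A\times\fk}\varphi_t^2.
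\]
Likewise, using \eqref{eq:limit} where $N\dist(g,Z)$ is bounded and \eqref{eq:decay} elsewhere,
\[
 \norm{F_N}_\infty\to\norm{\varphi_t}_\infty,\qquad
 \limsup_{N\to\infty}\sup_{gx_0\notin A_N}\abs{F_N(g)}\le\sup_{\xi\notin A,\ \kappa\in\fk}\varphi_t(\zeta).
\]
As $t\to0$, $\varphi_t$ tends to $\abs{\phi(\xi)\phi'(\kappa)}$, both uniformly and in $L^2$. For sufficiently small $t$, the functions $f_N=F_N/\norm{F_N}_\infty$ therefore have all the asserted properties.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{WR} M.~Walter and J.~M.~Renes, ``Lower bounds for quantum parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1310.2155.
\bibitem{IH} H.~Imai and M.~Hayashi, ``Fourier analytic approach to phase estimation in quantum systems,'' \emph{New J. Phys.}, vol.~11, 043034, 2009.
\bibitem{Meyer} J.~J.~Meyer, S.~Khatri, D.~Stilck Fran\c{c}a, J.~Eisert, and P.~Faist, ``Quantum metrology in the finite-sample regime,'' arXiv:2307.06370.
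\bibitem{AS} L.~D.~Abreu and M.~Speckbacher, ``Optimal concentration in the Paley--Wiener space,'' arXiv:2607.19192.
\bibitem{CDPS} G.~Chiribella, G.~M.~D'Ariano, P.~Perinotti, and M.~F.~Sacchi, ``Efficient use of quantum resources for the transmission of a reference frame,'' \emph{Phys. Rev. Lett.}, vol.~93, 180503, 2004.
\bibitem{Hayashi} M.~Hayashi, ``Fourier analytic approach to quantum estimation of group action,'' arXiv:1209.3463.
\bibitem{GD} W.~G\'orecki and R.~Demkowicz-Dobrza\'nski, ``Multiparameter quantum metrology in the Heisenberg limit regime: many repetition scenario vs.\ full optimization,'' arXiv:2203.09541.
\bibitem{Hall} M.~J.~W.~Hall, ``Entropic Heisenberg limits and uncertainty relations from the Holevo information bound,'' arXiv:1804.01343.
\bibitem{HKOT} J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang, ``Query-optimal estimation of unitary channels in diamond distance,'' in \emph{Proc. FOCS}, 2023.
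\bibitem{HLY} E.~He, Z.~Li, and Y.~Yang, ``Query-optimal unitary channel tomography in diamond distance with parallel access,'' arXiv:2609.38145.
\bibitem{Jaming} P.~Jaming, ``Nazarov's uncertainty principles in higher dimension,'' \emph{J. Approx. Theory}, vol.~149, 2007; arXiv:math/0612367.
\bibitem{CDP} G.~Chiribella, G.~M.~D'Ariano, and P.~Perinotti, ``Memory effects in quantum channel discrimination,'' \emph{Phys. Rev. Lett.}, vol.~101, 180501, 2008.
\bibitem{DS} D.~L.~Donoho and P.~B.~Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol.~49, 1989.
\bibitem{BCO} P.~Boggiatto, E.~Carypis, and A.~Oliaro, ``Two aspects of the Donoho--Stark uncertainty principle,'' \emph{J. Math. Anal. Appl.}, vol.~434, 2016.
\bibitem{Beckner} W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, 1975.
\bibitem{GDWB} W.~G\'orecki, R.~Demkowicz-Dobrza\'nski, H.~M.~Wiseman, and D.~W.~Berry, ``$\pi$-corrected Heisenberg limit,'' \emph{Phys. Rev. Lett.}, vol.~124, 030501, 2020.
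\bibitem{SW} R.~Schwonnek and R.~F.~Werner, ``The Wigner distribution of $n$ arbitrary observables,'' \emph{J. Math. Phys.}, vol.~61, 2020.
\bibitem{QFT} ``Quantum Fourier transforms over unitary groups,'' arXiv:2612.37677.
\bibitem{TY} S.~Tikhonov and P.~Yuditskii, ``Sharp Remez inequality,'' \emph{Constr. Approx.}, vol.~52, 2020; arXiv:1809.09726.
\bibitem{Kuperberg} G.~Kuperberg, ``From the Mahler conjecture to Gauss linking integrals,'' \emph{Geom. Funct. Anal.}, vol.~18, 2008; arXiv:math/0610904.
\bibitem{RS} C.~A.~Rogers and G.~C.~Shephard, ``The difference body of a convex body,'' \emph{Arch. Math.}, vol.~8, 1957.
\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol.~7, 1973.
\end{thebibliography}

\end{document}
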